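# Worst-Case Guarantees for Fair Graph Clustering with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair spectral clustering relaxes the problem of minimizing RatioCut over the clusterings that represent every demographic group proportionally in every cluster. Its known guarantees concern random graph models. We study the underlying problem on arbitrary graphs. For any fixed number of groups and any fixed $\varepsilon>0$, we give a polynomial-time algorithm that returns exactly $k$ clusters, each with all group proportions correct up to a factor $1\pm\varepsilon$. Their RatioCut value is $O(\log^{1+\varepsilon}n)$ times that of the best fair clustering. The number $k$ is part of the input, and nothing is assumed about the cluster sizes. Unless P = NP, neither the violation $\varepsilon$ nor the bound on the number of groups can be removed. Under the Exponential Time Hypothesis, the same statement for the normalized cut is false already for two groups.

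## 1. Introduction

Clustering algorithms are often applied to data about people, and the clusters they find tend to follow demographic lines. Chierichetti et al. (2017) therefore asked that each group have about the same share of each cluster as it has of the population. For objectives such as $k$-median, this requirement is well understood. If a small violation is allowed, there are approximation algorithms for every input and every number of clusters (Bera et al., 2019; Bercea et al., 2019).

Kleindessner et al. (2019) brought the requirement to graphs. They formulated a fair version of RatioCut minimization, relaxed it to an eigenvalue problem, and proved that the resulting spectral clustering (SC) algorithm recovers a planted fair clustering in a stochastic block model. Their aim was to find a clustering that is both good and fair whenever the graph has one. As they note, on a general graph their method guarantees neither property. This leaves a basic question: *can that aim be achieved efficiently on every graph and for every number of clusters?*

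For a constant number $k$ of clusters and $h$ of groups, the trees of Räcke (2008) and a dynamic program with $n^{O(kh)}$ states suffice. For growing $k$ there is a real obstacle. RatioCut leaves the cluster sizes free, so an optimal clustering may contain clusters of $\log n$ different magnitudes. Each must be fair relative to its own size, and none may be dropped. The known polynomial-time algorithms for parts of different magnitudes enforce only upper bounds on the group counts, and they violate these by a factor $5h(1+\varepsilon)$ (Makarychev & Makarychev, 2014). With groups of equal size, such a bound permits completely segregated clusters.

This paper makes three contributions:

- We answer the question for RatioCut. For fixed $h$ and $\varepsilon$, we obtain in polynomial time exactly $k$ clusters with violation $\varepsilon$ and approximation factor $O(\log^{1+\varepsilon}n)$. To our knowledge, this is the first such guarantee for unbounded $k$.
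- The main tool is a structural result for trees. Without knowing the optimal clustering, we split the tree into layers, one for each magnitude. Some nearly optimal clustering then takes all sizeable pieces of each cluster from layers close to that cluster's magnitude.
- We show that the hypotheses of the result are needed. In particular, fairness separates the two objectives behind SC: the normalized cut admits no comparable algorithm under the Exponential Time Hypothesis (ETH).

**Notation** We write $[n]=\{1,\dots,n\}$ and assume $n\ge4$. The norm $\|\cdot\|$ is the $\ell_1$-norm, and logarithms have base 2. Constants in $O(\cdot)$ may depend on $h$ and $\varepsilon$, but on nothing else. Edge weights are rational, and polynomial time refers to the bit length of the input.

## 2. Graph Clustering with Fairness Constraints

Let $G$ be a graph on $V=[n]$ with non-negative edge weights. For $C\subseteq V$, let $\operatorname{Cut}(C)$ be the weight of the edges leaving $C$, and let $\operatorname{vol}(C)$ be the sum of the weighted degrees in $C$. A *clustering* is a partition of $V$ into exactly $k$ non-empty sets. The objectives behind unnormalized and normalized SC are
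$$\operatorname{RatioCut}(C_1,\dots,C_k)=\sum_{l=1}^k\frac{\operatorname{Cut}(C_l)}{|C_l|},\qquad \operatorname{NCut}(C_1,\dots,C_k)=\sum_{l=1}^k\frac{\operatorname{Cut}(C_l)}{\operatorname{vol}(C_l)}.$$

The vertices are divided into non-empty groups $V_1,\dots,V_h$ with shares $\eta_s=|V_s|/n$. A non-empty set $C$ is *$\gamma$-fair* if
$$(1-\gamma)\,\eta_s\le\frac{|C\cap V_s|}{|C|}\le(1+\gamma)\,\eta_s\qquad\text{for all }s\in[h].$$
A clustering is $\gamma$-fair if all its clusters are. Let $\mathrm{OPT}_\gamma$ be the least RatioCut value of a $\gamma$-fair clustering.

Computing $\mathrm{OPT}_0$ is the discrete problem that Kleindessner et al. (2019) relax. We also allow $\gamma>0$, since exactly fair clusterings may fail to exist for reasons of divisibility.

## 3. Reducing the Problem to Trees

Fix $\varepsilon\in(0,1)$ and $\gamma\in[0,1]$. We first rescale the groups so that one additive error bound controls all proportions.

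Let $a_s=\lceil1/\eta_s\rceil$, so that $1/\eta_s\le a_s\le2/\eta_s$. The *composition* and the *mass* of a set $S$ are
$$\mu(S)=\big(a_s\,|S\cap V_s|\big)_{s\in[h]},\qquad m(S)=\|\mu(S)\|.$$
Then $m(S)\ge|S|$ and $m(V)\le2hn$. Let $\mathcal P$ be the set of compositions of $\gamma$-fair sets. It can be listed in time $n^{O(h)}$. Let $\xi$ be the largest power of two with $\xi\le\varepsilon/(432h)$.

**Lemma 1 (Fairness as a constraint on compositions).** *If $\|\mu(C)-p\|\le12\xi\|p\|$ for some $p\in\mathcal P$, then $C$ is $(\gamma+\varepsilon)$-fair and $m(C)\le6h|C|$.*

*Proof.* Every 2-fair set $S$ satisfies $m(S)\le\sum_s(2/\eta_s)\cdot3\eta_s|S|=6h|S|$. Write $p=\mu(S)$ with $S$ $\gamma$-fair, and let $\rho=72h\xi\le\varepsilon/6$. For every $s$,
$$\big||C\cap V_s|-|S\cap V_s|\big|\le 12\xi\, m(S)/a_s\le\rho\,\eta_s|S|.$$
Summing over $s$ gives $\big||C|-|S|\big|\le\rho|S|$. Hence $C$ is non-empty and
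$$1-\gamma-2\rho\le\frac{1-\gamma-\rho}{1+\rho}\le\frac{|C\cap V_s|}{\eta_s|C|}\le\frac{1+\gamma+\rho}{1-\rho}\le1+\gamma+6\rho .$$
So $C$ is $(\gamma+\varepsilon)$-fair, and in particular 2-fair. ∎

Next we replace $G$ by a tree, using the following result.

**Fact (Räcke, 2008; in the form of Williamson & Shmoys, 2011, Sections 15.2–15.3).** *In polynomial time one can compute a probability distribution on trees $T$ with vertex set $V$ and non-negative edge weights such that the following holds. If $\delta_T(S)$ denotes the weight of the edges of $T$ leaving $S$, then for all $S\subseteq V$,*
$$\operatorname{Cut}(S)\le\delta_T(S)\ \text{ for every }T,\qquad \mathbb E_T[\delta_T(S)]\le O(\log n)\cdot\operatorname{Cut}(S).\tag{1}$$

The trees need not be subgraphs of $G$. If $G$ is disconnected, trees for its components are joined by edges of weight zero.

On each tree we look for a *plan*. A plan cuts the tree into connected pieces and says how much of each kind of piece every cluster receives. Algorithm 1 lists the steps, whose ingredients are defined in Appendix A.

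> **Algorithm 1: RatioCut minimization with fairness constraints**
>
> **Input:** weighted graph $G$; groups $V_1,\dots,V_h$; $k\in\mathbb N$; $\gamma\in[0,1]$
>
> **Output:** a $(\gamma+\varepsilon)$-fair clustering
>
> - compute the trees in (1)
> - for every tree and every budget vector from the list of Lemma 3:
>   - split $V$ into layers (Algorithm 2)
>   - search for a cheap, nearly balanced plan (Lemma 7)
>   - if one is found, turn it into a clustering (Lemma 6)
> - return the clustering with the least RatioCut value in $G$

**Computational complexity** The algorithm has an integer parameter $r$ with $1\le r\le\log\log n$. Its running time is a polynomial times $(\log n)^{O(r+(\log n)/r)}$, and it loses a factor $O(2^{4r})$ on each tree. Taking $r$ to be a small multiple of $\log\log n$ gives polynomial time. The degree of the polynomial depends on $h$ and $\varepsilon$, but not on $k$.

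## 4. Analysis on Arbitrary Graphs

**Theorem 1 (A good and fair clustering is found whenever one exists).** *Fix $h\in\mathbb N$ and $\varepsilon\in(0,1)$. Let $G$ be any weighted graph with $h$ groups, let $k\in\mathbb N$ and $\gamma\in[0,1]$, and assume that a $\gamma$-fair clustering exists. Then Algorithm 1 runs in polynomial time and returns a $(\gamma+\varepsilon)$-fair clustering into exactly $k$ clusters with*
$$\operatorname{RatioCut}\le O(\log^{1+\varepsilon}n)\cdot\mathrm{OPT}_\gamma .$$
*At the expense of a factor $n^{O(\log\log n)}$ in the running time, the approximation factor improves to $O(\log n)$.*

The second theorem shows that three natural strengthenings fail. Recall that ETH rules out solving 3-SAT on $N$ variables in time $2^{o(N)}$.

**Theorem 2 (Limits of fair graph clustering).** *The following holds even for instances that have a 0-fair clustering.*

- ***Exact fairness.*** *Let $h=2$. Unless P = NP, no polynomial-time algorithm returns a 0-fair clustering whose RatioCut value is within any finite factor of $\mathrm{OPT}_0$.*
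- ***Many groups.*** *Let $k=2$ and let $h$ be part of the input. Unless P = NP, no polynomial-time algorithm returns a $\frac14$-fair clustering whose RatioCut value is within any finite factor of $\mathrm{OPT}_0$.*
- ***Normalized cut.*** *Let $h=2$. Under ETH, no algorithm with running time $n^{o(\log n)}$ returns a $\frac12$-fair clustering whose NCut value is at most $n$ times that of the best 0-fair clustering. This holds for forests with integer weights at most $n^8$.*

Some comments on these results:

1. The violation is multiplicative for each group, so a small minority is protected as well as a large group.
2. No property of $\mathcal P$ is used beyond Lemma 1. By deleting vectors from $\mathcal P$, one can add constraints such as a minimum or maximum cluster size. These are met up to a factor $1\pm\varepsilon$, and the benchmark becomes the best clustering that meets them exactly.
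3. The factor is close to what is known for two clusters. Take $G$ as one group, and add two very heavy paths on $t$ and $n-t$ vertices as a second group. For $k=2$, the task is then to find about $t$ vertices of $G$ with a small cut. The best published factor in terms of $n$ that we know for this task is $O(\log n)$ (Räcke, 2008; Bansal et al., 2011).
4. If the weighted degrees differ by at most a factor $\Delta$, Theorem 1 gives an $O(\Delta\log^{1+\varepsilon}n)$-approximation for NCut. The hardness of NCut thus comes from uneven degrees.

Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B. The proof of Theorem 1 has to overcome two difficulties.

The first is that one large subtree may contain pieces for clusters of many smaller magnitudes. Counting all these pieces at once would take $n^{\Theta(\log n)}$ states. We therefore set aside, for each magnitude and each type of piece, the small regions that contain the cheapest pieces of this type, until a budget is spent. If the optimal clustering uses a piece that was not set aside, then the budget was exhausted. A potential function shows that many of the regions set aside then belong almost entirely to much larger clusters. These clusters can trade a piece for the missing one without becoming unfair.

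The second difficulty is that very small pieces can still go to clusters of any magnitude. Only their approximate total mass matters, however. We merge $r$ consecutive magnitudes into one counter for these pieces and round all such counters.

## 5. Related Work

**Graph partitioning with size constraints** Andreev & Räcke (2006) showed that partitioning into $k$ parts of exactly equal size admits no finite approximation factor. The first claim of Theorem 2 is a direct adaptation of their argument.

The closest technical precursor is Feldmann & Foschini (2015). For parts of *equal* size, they obtain violation $1+\varepsilon$ and factor $O(\log n)$. They cut Räcke's trees into components, count the components by size class, and pack them. We follow this outline. Amir et al. (2014) study equal parts under several vertex weights.

Krauthgamer et al. (2014) introduced partitioning into parts of different magnitudes, and observed that this problem resists Räcke's technique. They and Makarychev & Makarychev (2014) minimize the total cut, with factors $O(\log n)$ and $O(\sqrt{\log n\log k})$ respectively. Both violate the capacities by constant factors.

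Several of our tools are borrowed. Scanning the magnitudes with a sliding window goes back to Hochbaum & Shmoys (1988). Rounding counters along a shallow tree decomposition is due to Lampis (2014). Lemma 4 is a standard consequence of the method of Beck & Fiala (1981). The inequalities in Lemma 2 resemble the boundary-linkedness of expander decompositions (Goranci et al., 2021). We believe that the layers and the exchange argument of Lemma 5 are new.

**Fairness** Wang et al. (2023) made fair SC scalable, and Gupta & Dukkipati (2022) proved consistency under individual constraints in a planted model. Li et al. (2023) study NCut with lower and upper bounds on the group shares. Their rounding enforces these bounds, but it does not come with an approximation factor.

Inamdar et al. (2023) give worst-case results for two clusters. They find a nearly fair bisection in time that is fixed-parameter tractable in the cut size, $h$ and $\varepsilon$. They derive hardness for exact fairness from multidimensional subset sum, a problem that also underlies our reduction for NCut.

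## 6. Discussion

For RatioCut and a fixed number of groups, the aim of Kleindessner et al. (2019) can be met on every graph and for every number of clusters. The costs are an arbitrarily small violation and a nearly logarithmic factor. For NCut it cannot be met in polynomial time, assuming ETH. The difference is that RatioCut always charges larger clusters less per cut edge, which makes our exchanges affordable.

Our algorithm is not spectral, and the degree of its running time is far too large for practical use. It is open whether time $f(h,\varepsilon)\,n^{c}$ with an absolute constant $c$ is possible. It is also open whether the factor $\log^\varepsilon n$ can be removed in polynomial time.

# Appendix

## A. Proof of Theorem 1

The proof has four parts. Part 1 partitions a forest into regions of bounded mass. Part 2 builds the layers from these regions. Part 3 adapts an optimal clustering to the layers. Part 4 finds an adapted clustering by dynamic programming.

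**Notation** Let $C_1,\dots,C_k$ be an optimal $\gamma$-fair clustering. By (1) and $m(C_l)\ge|C_l|$, one of the trees $T$ satisfies
$$R:=\sum_{l=1}^k\frac{\delta_T(C_l)}{m(C_l)}\le O(\log n)\cdot\mathrm{OPT}_\gamma.\tag{2}$$
We fix this tree and write $\delta=\delta_T$. Edges, weights and connectivity now refer to $T$. We write $w(A,B)$ for the weight of the edges between disjoint sets $A$ and $B$, and $w(E)$ for the weight of an edge set $E$. For $S\subseteq U$, let $\delta_U(S)=w(S,U\setminus S)$.

Divide the simplex $\{u\in\mathbb R^h_{\ge0}:\|u\|=1\}$ by a grid into $\Theta=O(1)$ cells of diameter at most $\xi/2$. Fix a rational point $u_\theta$ in each cell $\theta$. For a non-zero vector $x$ of non-negative integers we define:

- its *direction*, the cell containing $x/\|x\|$;
- its *scale*, the integer $j\ge0$ with $2^{j-1}<\|x\|\le2^j$;
- its *type*, which consists of its direction, its scale $j$, and the one of $2/\xi$ equal subintervals of $(2^{j-1},2^j]$ that contains $\|x\|$.

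There are $O(1)$ types per scale, and vectors $x,y$ of the same type satisfy
$$\|x-y\|\le\xi\|x\|.\tag{3}$$
Fix a vector $x_t$ of each type $t$. A non-empty set has the direction, scale and type of its composition. Let $j(l)$ be the scale of $C_l$.

Let $\sigma$ be the largest power of two with $\sigma\le\xi/(4\Theta)$, and put
$$\Lambda=2^r,\quad D=\frac{16}{\xi},\quad J=\lceil\log m(V)\rceil,\quad M_j=D2^j,\quad g_j=\frac{\sigma2^j}{\Lambda},\quad \kappa=\frac{6M_j}{g_j}=O(\Lambda).$$
Note that $\kappa$ does not depend on $j$.

We use a standard *local description* of the partitions of a forest into connected sets, where each set may carry a label from a list of polynomial length. Root the forest. Make it binary by replacing each vertex with more than two children by a path of copies. The extra copies have composition zero, and the edges of this path may not be cut. The *state* of a vertex records:

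- whether the edge to its parent is cut;
- the label and the composition of its set;
- the composition of the part of this set that lies in its subtree.

There are polynomially many states. Their consistency can be checked by looking at each vertex together with its children. An objective of the form $\sum_Pf(\text{label of }P,\mu(P))\,\delta_U(P)$ is a sum of equally local terms. Dynamic programming therefore minimizes it in polynomial time.

### Part 1: Regions

Let $U\subseteq V$ and $M>0$. Consider the partitions $\mathcal H$ of $U$ in which every part is a single vertex or has mass at most $M$. Among them, choose one that minimizes
$$\Psi(\mathcal H)=\sum_{H\in\mathcal H}\delta_U(H)\Big(1+\frac{m(H)}M\Big).$$
Splitting a part into its components does not increase $\Psi$. A minimizer can therefore be computed in polynomial time from the local description. We call its parts the *regions* of $(U,M)$.

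**Lemma 2.** *For every $S\subseteq U$ with $m(S)\le M$,*
$$\sum_{H\in\mathcal H}\Big[w(S\cap H,U\setminus H)+\delta_U(H)\,\frac{m(S\cap H)}M\Big]\le4\,\delta_U(S).\tag{4}$$
*For every region $H$ and every $S\subseteq H$,*
$$m(H\setminus S)\cdot w(S,U\setminus H)\le3M\cdot w(S,H\setminus S).\tag{5}$$

*Proof.* For (4), compare $\mathcal H$ with the partition that consists of $S$ and the sets $H\setminus S$. The part $S$ contributes at most $2\delta_U(S)$ to $\Psi$.

Every region $H$ that meets $S$ has mass at most $M$. Put $o_H=w(S\cap H,U\setminus H)$ and $x_H=w(S\cap H,H\setminus S)$. The term of $H$ becomes
$$(\delta_U(H)-o_H+x_H)\Big(1+\frac{m(H\setminus S)}M\Big)\le\delta_U(H)\Big(1+\frac{m(H)}M\Big)-\delta_U(H)\frac{m(S\cap H)}M-o_H+2x_H .$$
Since $\sum_Hx_H\le\delta_U(S)$ and $\Psi$ cannot decrease, (4) follows.

Inequality (5) is trivial if $H$ is a single vertex. Otherwise $m(H)\le M$, and splitting $H$ into $S$ and $H\setminus S$ changes $\Psi$ by
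$$w(S,H\setminus S)\Big(2+\frac{m(H)}M\Big)-w(S,U\setminus H)\frac{m(H\setminus S)}M-w(H\setminus S,U\setminus H)\frac{m(S)}M .$$
This change is non-negative, which gives (5). ∎

### Part 2: Layers and budgets

> **Algorithm 2: Splitting a tree into layers**
>
> **Input:** tree $T$; budgets $B_0,\dots,B_J\ge0$
>
> **Output:** a partition of $V$ into layers $K_0,\dots,K_{J+1}$, each divided into blocks
>
> Set $U_0=V$. For $j=0,\dots,J$, writing $\delta_j=\delta_{U_j}$:
>
> - compute the set $\mathcal H_j$ of regions of $(U_j,M_j)$
> - for every $H\in\mathcal H_j$ and every type $t$, let $c(H,t)$ be the least value of $\delta_j(X)$ over the sets $X\subseteq H$ of type $t$ with $g_j<m(X)\le2^{j+1}$, or $\infty$ if there is no such set
> - for every type $t$, list the regions with $c(H,t)<\infty$ and $\delta_j(H)\le B_j$ by non-decreasing $c(H,t)$
> - from every list, *select* the shortest prefix with $\sum_H\delta_j(H)>B_j$, or the whole list if there is no such prefix
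> - let the selected regions be the *blocks* of layer $j$, let $K_j$ be their union, and set $U_{j+1}=U_j\setminus K_j$
>
> The last layer $K_{J+1}=U_{J+1}$ is a single block.

The algorithm runs in polynomial time. Indeed, the cheapest subset of a tree with a given composition is found by the usual dynamic program over subtrees and compositions.

We record three properties for $j\le J$. First, a block $H$ of layer $j$ contains a set of mass in $(g_j,2^{j+1}]$, so
$$g_j<m(H)\le M_j.\tag{6}$$
Second, only $O(r)$ lists are non-empty, and each prefix has total boundary at most $2B_j$. Hence
$$\sum_{H\text{ block of layer }j}\delta_j(H)=O(rB_j).\tag{7}$$
Third, applying (4) to a set that attains $c(H,t)$ gives
$$\delta_j(H)\le\kappa\,c(H,t)\qquad\text{for all }H\in\mathcal H_j\text{ and all }t.\tag{8}$$

The right budgets depend on the optimal clustering. Define
$$\omega_j=\sum_{l:\,m(C_l)\le M_j}\delta(C_l),\qquad z_j=10\sum_{i\le j}\omega_i .$$
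We call the budgets *good* if $B_j\ge4\kappa z_j/\xi$ for all $j$ and $\sum_j2^{-j}B_j=O(\Lambda)R$.

**Lemma 3.** *Given only $T$, $r$ and the masses, one can compute in polynomial time a list of budget vectors that contains a good one.*

*Proof.* Summing geometric series gives $\sum_j2^{-j}\omega_j\le2DR$ and $\sum_j2^{-j}z_j\le40DR$. Let $\beta_j=2^{-j}\cdot4\kappa z_j/\xi$ and $\beta=\sum_j\beta_j=O(\Lambda)R$. If $\beta=0$, the zero vector is good.

Otherwise let $\beta'$ be the power of two with $\beta\le\beta'<2\beta$, and put
$$n_j=\lceil(J+1)\beta_j/\beta'\rceil,\qquad B_j=2^j\beta'n_j/(J+1).$$
Then $B_j\ge2^j\beta_j$ and $\sum_jn_j\le2(J+1)$. Thus $\sum_j2^{-j}B_j\le4\beta$, and these budgets are good.

There are at most $2^{3(J+1)}=n^{O(1)}$ such sequences $(n_j)$. Up to factors $n^{O(1)}$, the number $\beta'$ lies between the smallest positive weight and the total weight of $T$. So it has polynomially many possible values. ∎

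### Part 3: Adapting the optimal clustering to the layers

We need a standard rounding lemma.

**Lemma 4.** *Let a finite set of options be divided into classes. Suppose that each option $e$ has a non-negative load vector $v_e$ with $\|v_e\|\le\Delta$, and that the numbers $x_e$ form a probability distribution on each class. Then one can choose one option per class so that, in every coordinate, the total load exceeds that of $\sum_ex_ev_e$ by at most $2\Delta$.*

*Proof.* Let $\Phi=\{e:0<x_e<1\}$, and suppose that $\Phi$ is non-empty. At most $|\Phi|/2$ classes meet $\Phi$. Fewer than $|\Phi|/2$ coordinates of $\sum_{e\in\Phi}v_e$ exceed $2\Delta$. Hence some non-zero change of $(x_e)_{e\in\Phi}$ preserves all class sums and the load in these coordinates. Follow it until a further $x_e$ reaches 0 or 1, and repeat.

The load in a coordinate stays constant until this coordinate of $\sum_{e\in\Phi}v_e$ is at most $2\Delta$. From then on it rises by at most $2\Delta$. ∎

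The next lemma is the core of the proof.

**Lemma 5.** *Suppose that the budgets are good. Then there is a clustering $C'_1,\dots,C'_k$, together with a partition of each $C'_l$ into connected pieces that each lie in one block, such that:*

*(a) $\|\mu(C'_l)-\mu(C_l)\|\le5\xi\,m(C_l)$ for every $l$;*

*(b) every piece of $C'_l$ has mass at most $g_{j(l)}$ or lies in a layer $i\le j(l)$;*

*(c) $\displaystyle\sum_l2^{-j(l)}\sum_{P\text{ piece of }C'_l}\delta(P)=O(\Lambda^3)R$.*

*Proof.* Start with $C'_l=C_l$ and proceed in rounds $j=0,\dots,J$. In round $j$, call an index $l$ *small* if $m(C_l)\le M_j$, and *large* otherwise. Let $S_j$ be the union of the original clusters $C_l$ with small index.

A *portion* of round $j$ is a non-empty set $C'_l\cap H$, taken at the start of the round, with $j(l)=j$ and $H\in\mathcal H_j$. If $H$ is not selected, we call the portion *bad* when its mass exceeds $g_j$, and *fine* otherwise. Round $j$ moves every bad portion $Q\subseteq C'_l$ to a cluster with large index. In return, it moves a set $Y_Q\subseteq K_j\setminus S_j$ to $C'_l$. Nothing else is moved.

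We will choose these moves so that for every large index $l$,
$$\text{mass moved into or out of }C'_l\text{ in round }j\ \le\ \xi\,m(C_l\cap K_j)+2^{j+3}.\tag{9}$$
The layers are disjoint, and $l$ is large only while $2^j<m(C_l)/D$. So the right-hand sides of (9) sum to at most $2\xi\,m(C_l)$. Before round $j(l)$, the cluster $C'_l$ changes only in rounds in which $l$ is large. By induction on $j$, every portion of round $j$ thus has mass at most $(1+2\xi)2^j\le2^{j+1}$.

*Step 1: The boundaries of the portions.* We claim that every vertex of $U_j$ that was moved before round $j$ lies in $S_j$, and that all portions of round $j$ lie in $S_j$. This follows by induction. The sets $Y_Q$ of earlier rounds avoid $U_j$, and the bad portions of an earlier round $i$ lie in $S_i\subseteq S_j$. A vertex of a portion that was never moved lies in some $C_l$ with $j(l)=j$, and such an index is small.

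Let $E_j$ consist of the edges that leave some $C_l$ with small index, and of the edges that join two regions of $\mathcal H_j$ and have an end in $S_j$. Applying (4) to the sets $C_l\cap U_j$ with small index gives
$$w(E_j)\le5\omega_j,\qquad\sum_{H\in\mathcal H_j}\delta_j(H)\,m(S_j\cap H)\le4M_j\omega_j.\tag{10}$$

Every edge inside $U_j$ that leaves a portion $C'_l\cap H$ belongs to $E_0\cup\dots\cup E_j$. If the edge joins two regions, it lies in $E_j$. Otherwise it leaves $C'_l$. Within $U_j$, the set $C'_l$ is the union of $C_l$ and some bad portions of earlier rounds. So the edge leaves $C_l$ and lies in $E_j$, or it leaves an earlier bad portion and induction applies.

The portions of one round are disjoint, so
$$\sum_{Q\text{ portion of round }j}\delta_j(Q)\le2\sum_{i\le j}w(E_i)\le z_j.\tag{11}$$

*Step 2: Every bad portion has many substitutes.* Call a region $H\in\mathcal H_j$ *clean* if $m(S_j\cap H)\le\xi g_j$. By (10),
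$$\sum_{H\text{ not clean}}\delta_j(H)\le\frac{4M_j\omega_j}{\xi g_j}\le\frac{\kappa z_j}\xi.\tag{12}$$

Number the bad portions $Q_1,Q_2,\dots$ by non-increasing $\delta_j$. By (11), $\delta_j(Q_q)\le z_j/q$. Let $t$ be the type of $Q_q$, and let $H^*$ be its region. Then $c(H^*,t)\le\delta_j(Q_q)$, and (8) gives $\delta_j(H^*)\le\kappa z_j\le B_j$. So $H^*$ is on the list of $t$, yet it was not selected.

It follows that the prefix selected for $t$ has total boundary greater than $B_j\ge4\kappa z_j/\xi$. Moreover, each of its regions $H$ satisfies
$$c(H,t)\le\delta_j(Q_q),\qquad\delta_j(H)\le\kappa z_j/q.$$
In particular $z_j>0$. By (12), the clean regions of the prefix have total boundary greater than $3\kappa z_j/\xi$. Hence there are more than $3q/\xi$ of them. For $q=1,2,\dots$ in turn, we can therefore *reserve* $3/\xi$ of these regions for $Q_q$ without reserving any region twice.

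Let $H$ be reserved for a bad portion $Q$ of type $t$. Let $X_H\subseteq H$ attain $c(H,t)$, and put $Y_H=X_H\setminus S_j$. By (3), cleanness and $m(Q)>g_j$,
$$\|\mu(Y_H)-\mu(Q)\|\le2\xi\,m(Q),\qquad\delta_j(Y_H)\le\delta_j(Q)+w(Y_H,S_j).\tag{13}$$
By Step 1, every vertex of $Y_H$ is still in its original cluster, whose index is large.

*Step 3: Spreading the exchanges over the large clusters.* We apply Lemma 4 with one class per bad portion $Q$. An option is a pair $(H,l')$, where $H$ is reserved for $Q$ and $l'$ is large. Choosing it means that $Y_Q=Y_H$ and that $Q$ moves to $C'_{l'}$. Its load on a large index $l$, and its probability, are
$$m(Y_H\cap C_l)+m(Q)\cdot\mathbf 1[l=l']\qquad\text{and}\qquad\frac\xi3\cdot\frac{m(Y_H\cap C_{l'})}{m(Y_H)}.$$
Each option has total load at most $2^{j+2}$. By (13) we have $m(Q)\le2m(Y_H)$, and the sets $Y_H$ are disjoint subsets of $K_j$. So the expected load on $l$ is at most
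$$\frac\xi3\sum_{H\text{ reserved}}3\,m(Y_H\cap C_l)\le\xi\,m(C_l\cap K_j).$$
Lemma 4 now gives a choice that satisfies (9).

In round $j(l)$, the composition of $C'_l$ changes by at most $2\xi(1+2\xi)m(C_l)\le3\xi\,m(C_l)$, by (13). Later rounds leave $C'_l$ unchanged. Together with (9), this proves (a).

*Step 4: The pieces.* For $j(l)=j$, the final cluster $C'_l$ is the disjoint union of its fine portions and of its intersections with the blocks of the layers $i\le j$. Let $\mathcal A_j$ be the family of all these sets, over all $l$ with $j(l)=j$.

Let $F_j$ consist of $E_j$ and of the edges inside $U_j$ that leave a block of layer $j$ or a set $Y_Q$ of round $j$. By (7), (10), (11) and (13),
$$w(F_j)\le5\omega_j+O(rB_j)+z_j+\omega_j=O(rB_j).$$
Every edge $e$ that leaves a set of $\mathcal A_j$ belongs to $F_0\cup\dots\cup F_j$. There are three cases.

- Both ends of $e$ lie in $U_{j+1}$. Then $e$ leaves a fine portion, and Step 1 applies.
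- The ends lie in different blocks, and the lower of their layers is $i\le j$. Then $e\in F_i$.
- Both ends lie in one block of a layer $i\le j$. Then $e$ leaves $C'_l$. So it leaves $C_l$, and lies in $E_j$, or it leaves a set that was moved in some round $i'$. Such a set is contained in $U_{i'}$, so $i'\le i$ and $e$ lies inside $U_{i'}$. Thus $e\in F_0\cup\dots\cup F_{i'}$.

Consequently,
$$\sum_{S\in\mathcal A_j}\delta(S)\le2\sum_{i\le j}w(F_i).\tag{14}$$

It remains to split each fine portion $S$ of round $j$ along the blocks of later layers. Consider an edge inside $S$ that joins two blocks. Let $H$ be one of them with the lower layer $i$. Then $j<i\le J$, and the edge is counted in $w(S\cap H,U_i\setminus H)$. By (6), $m(H\setminus S)>g_i-g_j\ge g_i/2$. So (5) gives
$$w(S\cap H,U_i\setminus H)\le\kappa\,w(S\cap H,H\setminus S).$$
The blocks are disjoint, so the right-hand sides sum to at most $\kappa\,\delta(S)$. The splitting therefore multiplies the total boundary by at most $1+2\kappa$.

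Finally, split all sets into their connected components, which does not change the total boundary. These components are the pieces, and they satisfy (b). By (14), the sum in (c) is at most
$$O(\kappa)\sum_j2^{-j}\sum_{i\le j}rB_i=O(\kappa r)\sum_i2^{-i}B_i=O(\Lambda^3)R.\qquad∎$$

### Part 4: Finding an adapted clustering

From now on, a *piece* is any connected subset $P$ of a block. It may carry a *label* of one of the following kinds, where $0\le j\le J$ and $0\le b\le J/r$.

| Label $\lambda$ | Condition on $P$ | Price | $P$ supplies | Vector $v_\lambda$ |
|---|---|---|---|---|
| heavy $(j,t)$ | type $t$, $\ \sigma2^j<m(P)\le M_j$, layer $\le j$ | $2^{-j}$ | $1$ | $x_t$ |
| medium $(j,\theta)$ | direction $\theta$, $\ g_j<m(P)\le\sigma2^j$, layer $\le j$ | $2^{-j}$ | $m(P)$ | $u_\theta$ |
| light $(b,\theta)$ | direction $\theta$, $\ m(P)\le\sigma2^{br}$, any layer | $2^{-br}$ | $m(P)$ | $u_\theta$ |

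The *labels of scale $j$* are the heavy and medium labels with first entry $j$ and the light labels with $b=\lfloor j/r\rfloor$. There are $O(1)$ of them, and their prices lie between $2^{-j}$ and $\Lambda2^{-j}$.

A *recipe of scale $j$* assigns an integer $0\le y_\lambda\le m(V)$ to each label of scale $j$ so that
$$\Big\|\sum_\lambda y_\lambda v_\lambda-p\Big\|\le7\xi\|p\|\qquad\text{for some }p\in\mathcal P\text{ of scale }j.\tag{15}$$

A *plan* consists of $k$ recipes and a partition of every block into labeled pieces. Its *cost* is $\sum_P\operatorname{price}(P)\,\delta(P)$. The *supply* of a label is the total amount supplied by its pieces. Its *demand* is the sum of $y_\lambda$ over the recipes.

A plan is *balanced* if supply equals demand for every label. It is *nearly balanced* if this holds for the heavy labels, while $|\text{supply}-\text{demand}|\le\xi\cdot\text{demand}$ for the others.

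**Lemma 6.** *(a) For good budgets there is a balanced plan of cost $O(\Lambda^4)R$.*

*(b) For any tree and any budgets, a nearly balanced plan of cost $Z$ yields, in polynomial time, a $(\gamma+\varepsilon)$-fair clustering whose RatioCut value in $G$ is at most $24hZ$.*

*Proof.* (a) Take the pieces from Lemma 5, and let $j=j(l)$. A piece of $C'_l$ of mass at most $g_j$ gets a light label of scale $j$. This is allowed because $g_j\le\sigma2^{\lfloor j/r\rfloor r}$. By Lemma 5(b) and (6), every other piece of $C'_l$ can be given a heavy or medium label of scale $j$.

Let $y_\lambda$ be the amount that the pieces of $C'_l$ supply to $\lambda$. By (3) and the size of the cells,
$$\Big\|\sum_\lambda y_\lambda v_\lambda-\mu(C'_l)\Big\|\le\xi\,m(C'_l)\le2\xi\,m(C_l).$$
With Lemma 5(a), this gives (15) for $p=\mu(C_l)$. The plan is balanced, and Lemma 5(c) bounds its cost.

(b) We create one cluster per recipe. For a heavy label $\lambda$, each cluster gets exactly $y_\lambda$ pieces.

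For any other label with positive demand, lay its pieces end to end as half-open intervals whose lengths are their masses. Divide the resulting segment into half-open intervals of length $y_\lambda\cdot\text{supply}/\text{demand}$, one per recipe. Give each piece to the recipe whose interval contains its left end. Labels without demand have no pieces, so all of $V$ is distributed.

Consider a cluster $C$ whose recipe has scale $j$ and satisfies (15) with $p$. The pieces that it gets from a heavy label have total composition within $\xi y_\lambda\|v_\lambda\|$ of $y_\lambda v_\lambda$. From each of the other $2\Theta$ labels it gets a mass within $\xi y_\lambda+\sigma2^j$ of $y_\lambda$, because these pieces have mass at most $\sigma2^j$. Their total composition is thus within $2\xi y_\lambda+2\sigma2^j$ of $y_\lambda v_\lambda$.

We have $\sum_\lambda y_\lambda\|v_\lambda\|\le(1+7\xi)\|p\|$ and $4\Theta\sigma2^j\le2\xi\|p\|$. Hence
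$$\|\mu(C)-p\|\le\big(7\xi+2\xi(1+7\xi)+2\xi\big)\|p\|\le12\xi\|p\|.$$
By Lemma 1, $C$ is $(\gamma+\varepsilon)$-fair and $6h|C|\ge m(C)\ge\|p\|/2\ge2^{j-2}$. All its pieces have price at least $2^{-j}$. So (1) gives
$$\frac{\operatorname{Cut}(C)}{|C|}\le24h\sum_{P\subseteq C}\operatorname{price}(P)\,\delta(P).$$
Summing over the clusters completes the proof. ∎

**Lemma 7.** *There is an algorithm that either returns a nearly balanced plan or fails. If a balanced plan of cost $Z$ exists, it returns a plan of cost at most $Z$. Its running time is a polynomial times $(\log n)^{O(r+J/r)}$.*

*Proof.* We build a plan in stages $i=0,\dots,J+1$. Stage $i$ partitions and labels layer $i$ and, if $i\le J$, chooses the recipes of scale $i$. We keep one counter for the number of recipes, and a supply counter and a demand counter for each label. All counters are bounded by $k\,m(V)$.

*Few labels are open at a time.* By (6), a heavy label $(j,t)$ can occur only in the stages with $j-\log(D/\sigma)<i\le j$. A medium label $(j,\theta)$ can occur only in those with $j-r-\log(D/\sigma)<i\le j$. We call these labels *open* during the respective stages. Light labels are open throughout. In every stage, $O(1)$ heavy labels and $O(r+J/r)$ other labels are open.

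*Rounded counters.* We store the number of recipes and the counters of the open heavy labels exactly. The counters of the other open labels are rounded up to a power of $1+\zeta$ after each addition, with zero left unchanged. Here $\zeta$ is of order $1/\log n$ and is fixed below. Each rounded counter has $O(\log^2n)$ possible values. So there are at most $n^{O(1)}(\log n)^{O(r+J/r)}$ vectors of stored values. For each of them, our tables keep a cheapest partial plan that produces it.

*The recipes of a stage.* There are polynomially many recipes of scale $i$. The number of chosen recipes and their sum form a vector of $O(1)$ polynomially bounded integers. We find all attainable vectors exactly, by adding one recipe at a time.

*The layer of a stage.* Apply the local description to the forest formed by the blocks of layer $i$. The conditions on a piece are checked, and its supply is counted, at its top vertex. The graph that joins each vertex to its children and to its sibling has treewidth at most 2.

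By Bodlaender & Hagerup (1998), a tree decomposition of width $d$ can be turned in polynomial time into a rooted binary one of width at most $3d+2$ and logarithmic depth. Take such a decomposition. Assign each local check, cost term and supply to one bag that contains the vertices involved. Then work from the leaves to the root, indexing the table of a bag by the states of its vertices and by the stored counters.

*Combining the stages.* At the end of stage $i$, combine the table of the earlier stages with the table of the layer and with the attainable recipe vectors. For each label whose last open stage is $i$, apply the following test and then forget its counters. For a heavy label, supply and demand must be equal. For any other label, each of the two stored values must be at most $1+\xi/3$ times the other. After the last stage, return the entry with exactly $k$ recipes, if there is one.

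*Correctness.* Every contribution to a counter passes through at most $L=O(\log n)$ roundings: $O(1)$ per level of one decomposition, and $O(1)$ per stage. Put $\zeta=\xi/(6L)$. Every stored value then lies between the true value and $(1+\zeta)^L\le1+\xi/3$ times the true value.

A balanced plan therefore passes all tests. Conversely, a plan that passes all tests is nearly balanced, since $(1+\xi/3)^2\le1+\xi$. All later steps depend on a partial plan only through its table index, so keeping a cheapest one per index loses nothing. The running time is polynomial in the size of the tables and of the input. ∎

We can now prove Theorem 1. By Lemma 6(b), every clustering that Algorithm 1 produces has exactly $k$ clusters and is $(\gamma+\varepsilon)$-fair. By Lemma 3, one of its runs uses the tree from (2) with good budgets. By Lemmas 6 and 7, this run produces a clustering with
$$\operatorname{RatioCut}\le O(\Lambda^4)R\le O(2^{4r}\log n)\cdot\mathrm{OPT}_\gamma .$$

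Choose $r=\max\{1,\lfloor(\varepsilon/4)\log\log n\rfloor\}$. Then $2^{4r}=O(\log^\varepsilon n)$. Moreover $r+J/r=O(\log n/\log\log n)$, so the running time is polynomial. Choosing $r=1$ gives the last claim of the theorem. ∎

## B. Proof of Theorem 2

**Exact fairness.** An instance of 3-Partition consists of $3k$ integers strictly between $B/4$ and $B/2$ with sum $kB$. It asks whether they can be split into $k$ sets of sum $B$. The problem is NP-hard even when the numbers are written in unary (Garey & Johnson, 1979).

For each integer, create a path in $V_1$ with that many vertices. Add $k$ paths in $V_2$ with $B$ vertices each. The groups have equal size, and a 0-fair clustering exists.

In a 0-fair clustering of value zero, every cluster is a union of paths. It contains at least one path of $V_2$, hence exactly one, and so it contains $B$ vertices of $V_1$. Thus $\mathrm{OPT}_0=0$ if and only if the instance is solvable. An algorithm with any finite factor would decide this.

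**Many groups.** In positive 1-in-3-SAT, each clause consists of three distinct variables, exactly one of which must be true. This problem is NP-hard (Schaefer, 1978).

Create a vertex for each occurrence of a variable. Join the occurrences of each variable by a path, and let the clauses be the groups. A 0-fair clustering into two clusters always exists. If the formula is satisfiable, the paths of the true variables and those of the false variables show that $\mathrm{OPT}_0=0$.

Conversely, consider a $\frac14$-fair clustering of value zero. Both clusters meet every group, so each has one or two vertices of every group. Within a cluster these numbers differ by a factor of at most $5/3$, so they are all equal. One cluster is therefore a union of paths with exactly one vertex per clause. It gives a satisfying assignment.

**Normalized cut.** We use the sparsification lemma (Impagliazzo et al., 2001) and the standard linear-size reduction from 3-SAT. Together they show that, under ETH, positive 1-in-3-SAT with at most $q^2$ variables and at most $q^2$ clauses cannot be solved in time $2^{o(q^2)}$. We encode such a formula in a graph with $n=2^{O(q)}$ vertices.

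*From formulas to vectors.* Split the variables into $q$ sets of size at most $q$, and do the same with the clauses. Let $N=4^q$. For an assignment $\alpha$ to the $i$-th set of variables, define $x(i,\alpha)\in\{0,\dots,N\}^q$ as follows. Its coordinate $d$ has one base-4 digit for each clause of the $d$-th set. This digit counts the variables of the clause that $\alpha$ sets to true.

Let $x^*$ be the vector in which all these digits equal 1. No carries occur when we add one vector for each $i$. So the formula is satisfiable if and only if there are $\alpha_1,\dots,\alpha_q$ with
$$\sum_{i=1}^qx(i,\alpha_i)=x^*.\tag{16}$$

*The first group.* A *token of level $t$* is a path on $4^t$ vertices of $V_1$ with edge weights $n^4$. For each pair $(i,\alpha)$ we build a *gadget of class $i$*. With $x=x(i,\alpha)$, it contains:

- for each $d\in[q]$, exactly $4x_d$ tokens of level $3d-2$, exactly $5(N-x_d)$ tokens of level $3d-1$, and exactly $x_d$ tokens of level $3d$;
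- one token of level $4q+2i$.

The tokens of a gadget are joined into one path by edges of weight 1.

Regardless of $x_d$, coordinate $d$ contributes $5N$ tokens and $20N\cdot4^{3d-2}$ vertices. So all gadgets have $5Nq+1$ tokens, and all gadgets of class $i$ have the same number $n_i$ of vertices. We have $4^{4q+2i}\le n_i\le4^{4q+2i}+2\cdot4^{4q}$, and hence $n_{i+1}>3n_i$.

*The second group.* The group $V_2$ consists of disjoint paths called *anchors*. For each $i\in[q]$ there is one *weak* anchor, with $n_i$ vertices and edge weights $n^4$.

Suppose that one gadget of each class is removed, with vectors summing to $x^*$. The number of remaining tokens of level $t$ is then given by an affine expression in $x^*$, which we can evaluate without solving (16). If one of these numbers is negative, the formula is unsatisfiable. Otherwise we create that many *strong* anchors with $4^t$ vertices and edge weights $n^8$.

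Let $k$ be the total number of anchors. The number of strong anchors equals the number of tokens minus $q(5Nq+1)$. Also $|V_1|=|V_2|\ge k$, so a 0-fair clustering exists. The graph is a forest with $n=2^{O(q)}$ vertices.

*Satisfiable formulas.* Given a solution of (16), pair the $i$-th weak anchor with the gadget $(i,\alpha_i)$. Pair each remaining token with a strong anchor of the same size. This clustering is 0-fair. The clusters with a weak anchor have cut zero. The others have cut at most 2 and volume at least $2n^8$. So its NCut value is at most $n^{-7}$.

*The converse.* Consider any $\frac12$-fair clustering with NCut value at most $n^{-6}$. The total volume is at most $2n^9$, so cutting a token or an anchor would cost at least $n^4/(2n^9)>n^{-6}$. Every cluster meets both groups. It therefore contains exactly one anchor and at least one token.

A cluster with a weak anchor has volume at most $2n^5$. Any edge leaving it would cost more than $n^{-6}$, so it contains at least one whole gadget. Counting tokens now shows that each weak anchor is paired with exactly one gadget, and each strong anchor with exactly one token.

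In a $\frac12$-fair cluster, the two group counts differ by a factor of at most 3. So the $i$-th weak anchor is paired with a gadget $(i,\alpha_i)$ of class $i$, and each strong anchor is paired with a token of its own size. Counting the tokens of level $3d$ gives coordinate $d$ of (16). Hence the formula is satisfiable.

An algorithm as in the theorem would thus return an NCut value of at most $n^{-6}$ exactly when the formula is satisfiable. Its running time would be $n^{o(\log n)}=2^{o(q^2)}$, contradicting ETH. ∎
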